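# Necessary and sufficient conditions for the convergence, and the rate of convergence, of the Oja process under a correlation model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monnez (2024) proved that the Oja process converges almost surely to eigenvectors of a $Q$-symmetric matrix $B$ when weighted averages $U_n$ of the incoming matrices approach $B$ fast enough for certain series to converge. We replace this sufficient condition by an exact one. Suppose the averaged norms of the matrices are bounded and a gap condition holds, which is void when all eigenvectors are estimated. Then the estimators of eigenvectors and eigenvalues are consistent if and only if a triangular part of $U_n-B$ tends to zero, and the two errors obey the same almost sure rates. Eigenvalues may be multiple, and the steps need only tend to zero with a divergent sum. A second theorem allows unbounded averaged norms and contains that of Monnez. For streaming PCA we deduce a consistency criterion that uses no model for the data, and necessary and sufficient moment conditions for rates.

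**Keywords:** almost sure rates; correlation model; Oja process; stochastic approximation; streaming gCCA; streaming PCA

## 1. Introduction

The space $\mathbb R^p$ carries a metric $Q$, that is, a symmetric positive definite matrix, with inner product $\langle x,y\rangle=x^TQy$ and norm $\|\cdot\|$. Matrices are given the operator norm. The target $B$ is $Q$-symmetric, meaning that $QB$ is symmetric. We write $\lambda_1\ge\dots\ge\lambda_p$ for its eigenvalues, $(V_1,\dots,V_p)$ for a corresponding $Q$-orthonormal eigenbasis, and $\mathcal E_i$ for the eigenspace of $\lambda_i$. "Almost surely" is shortened to a.s., and constants in $O(\cdot)$ may depend on the sample path.

In streaming principal component analysis (PCA) and related methods, $B$ is seen only through successive random matrices $B_n$. The Oja process multiplies its current vectors by $I+a_nB_n$ and orthonormalizes them, possibly in an estimate $Q_n$ of $Q$. We ask for exactly which sequences $(B_n)$ it finds the eigenvectors and eigenvalues of $B$, and how fast.

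Oja and Karhunen (1985) proved a.s. convergence for independent bounded matrices. Monnez and Skiredj (2021) treated dependent matrices which converge to $B$, or whose conditional expectations do. The closest result to ours is Theorem 1 of Monnez (2024). With $U_{n+1}=(1-a_n)U_n+a_nB_n$, its correlation model is

$$U_n\to B,\qquad \sum a_n\|U_n-B\|<\infty,\qquad \sum a_n\|(U_{n+1}-B)B_n\|<\infty. \tag{1}$$

It also requires simple leading eigenvalues, $\sum a_n^2<\infty$ and $\sum a_n\|Q_n-Q\|<\infty$. Another line of work gives nonasymptotic upper bounds under a stochastic model: independent data (Jain et al. 2016; Huang, Niles-Weed and Ward 2021; Pham, Rinaldo and Sarkar 2026), Markov data (Kumar and Sarkar 2023), or a constant conditional covariance (Bonnerjee and Ramdas 2026). Pathwise criteria in terms of averages, with converses, are known for processes with one globally attracting point, notably linear ones (Walk and Zsidó 1989; Wang, Chong and Kulkarni 1997; Kouritzin and Sadeghi 2015). They do not cover the Oja process, for which every eigenvector is an equilibrium.

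This article gives such a criterion for the Oja process. In Section 2, Theorem 1 characterizes consistency and a.s. rates when the averages of $\|B_n\|$ are bounded. Theorem 2 goes outside this class and recovers all the conclusions of Monnez's theorem under weaker assumptions. In Section 3 we show that, for positive semidefinite matrices and a full set of eigenvectors, the first condition in (1) is by itself necessary and sufficient. Sections 4 and 5 treat PCA and generalized canonical correlation analysis (gCCA), and Section 6 contains the proofs. The results are asymptotic in fixed dimension and do not provide the explicit constants of the nonasymptotic bounds.

## 2. Exact almost sure convergence theorem

Let $r\le p$, and let $\langle\cdot,\cdot\rangle_n$ be the inner product of a random metric $Q_n$. The matrix $X_{n+1}=(X_{n+1}^1,\dots,X_{n+1}^r)$ is the Gram–Schmidt orthonormalization, in $Q_{n+1}$, of the columns of $(I+a_nB_n)X_n$. For any sequence $x=(x_n)$ put

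$$\mathcal A_1x=0,\qquad \mathcal A_{n+1}x=(1-a_n)\mathcal A_nx+a_nx_n .$$

Let $U_n=\mathcal A_n(B_\cdot)$. The estimator of $\lambda_i$ is $\Lambda_n^i=\langle U_nX_n^i,X_n^i\rangle_n$. These are the processes of Monnez (2024). We call $x$ *bounded on average* if $\mathcal A_n(\|x_\cdot\|)$ is bounded, and *null on average* if it tends to $0$.

Let $t_n=\sum_{l<n}a_l$. For a sequence $C=(C_n)$ of square matrices, put

$$\Phi_C(n,m)=(I+a_{n-1}C_{n-1})\cdots(I+a_mC_m).$$

Its upper (Bohl) exponent $\chi^+(C)$ is the infimum of the $c$ for which there are $K,N$ with $\|\Phi_C(n,m)\|\le Ke^{c(t_n-t_m)}$ for $n\ge m\ge N$. Let $B_n^\perp=(\langle B_nV_j,V_i\rangle)_{i,j>r}$. The assumptions are:

(H1a) $B$ is $Q$-symmetric. (H1b) Either $r=p$ or $\lambda_r>\lambda_{r+1}$.

(H2a) Every $I+a_nB_n$ is invertible. (H2b) $(B_n)$ is bounded on average.

(H2c) If $r<p$, then $\chi^+(B_\cdot^\perp)\le\lambda^*$ for a number $\lambda^*<\lambda_r$.

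(H3) $a_n>0$, $a_n\to0$, $\sum a_n=\infty$. (H4) $Q_n\to Q$.

(H5) The matrix $X_1$ has a Lebesgue density and is independent of $(B_n)$.

Monnez states H5 vector by vector. It has to be read jointly, since otherwise two initial vectors could coincide. The assumptions H2 and H4 concern the sample path, and each result holds a.s. on the event where they are satisfied.

Assumption H2c is the gap condition. Under H1b and H2b, it holds with $\lambda^*=\lambda_{r+1}$ whenever $U_n\to B$ (Lemma 4c), but it does not require the averages of $B_n^\perp$ to converge.

Let $\mathcal P=\{(i,j):i\le r,\ \lambda_j<\lambda_i\}$ and $\mathcal P'=\{(i,j):i,j\le r,\ \lambda_j=\lambda_i\}$. The errors of the estimators are

$$\varepsilon_n=\max_{i\le r}\operatorname{dist}(X_n^i,\mathcal E_i),\qquad \varepsilon_n'=\max_{\mathcal P'}|\langle(U_n-\lambda_iI)X_n^i,X_n^j\rangle_n| .$$

Thus $\varepsilon_n'\ge\max_{i\le r}|\Lambda_n^i-\lambda_i|$, with equality for simple eigenvalues. The errors of the averaged input are

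$$\delta_n=\max_{\mathcal P}|\langle U_nV_i,V_j\rangle|,\qquad \delta_n'=\max_{\mathcal P'}|\langle(U_n-\lambda_iI)V_i,V_j\rangle| ,$$

an empty maximum being $0$.

Let $g$ be the least distance between distinct numbers among $\lambda_1,\dots,\lambda_r,\lambda^*$, with $\lambda^*=-\infty$ if $r=p$. A positive sequence $\rho_n\to0$ is *admissible* if, from some rank on, $\rho_n$ is nonincreasing and $\rho_ne^{\beta t_n}$ is nondecreasing for some $\beta<\min(1,g)$. For example, $n^{-b}$ is admissible for all $b>0$ if $a_n=a/n^\alpha$ with $0<\alpha<1$, and for $0<b<a\min(1,g)$ if $a_n=a/n$.

**Theorem 1.** *Assume H1a,b, H2a,b,c, H3, H4 and H5. The following hold a.s.*

*(i) $\varepsilon_n+\varepsilon_n'\to0$ if and only if $\delta_n+\delta_n'\to0$. In that case, $X_n^i$ converges to $V_i$ or to $-V_i$ for each $i\le r$ such that $\lambda_i$ is simple.*

*(ii) Suppose the equivalent conditions in (i) hold. For every admissible $(\rho_n)$ with $Q_n-Q=O(\rho_n)$,*

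$$\varepsilon_n=O(\rho_n)\iff\delta_n=O(\rho_n),\qquad \varepsilon_n+\varepsilon_n'=O(\rho_n)\iff\delta_n+\delta_n'=O(\rho_n).$$

*This remains true with $o$ in place of $O$ throughout.*

Hence only the entries of $U_n$ indexed by $\mathcal P$ affect the rate of the eigenvectors. Some condition like H2c is unavoidable, because $\delta_n$ and $\delta_n'$ do not involve $B_n^\perp$. So is a restriction on $\rho_n$: for $r=p=2$, $Q_n=Q$ and $B_n=B$ with $\lambda_1>\lambda_2$, we have $\delta_n=0$ but $\varepsilon_n=e^{-(g+o(1))t_n}$.

To dispense with H2b, put $R_n=(U_{n+1}-B)B_n$ and consider:

(H2d) $U_n\to B$, and $(R_n)$ is bounded on average.

**Theorem 2.** *Assume H1a, H2a,d, H3, H4 and H5. The following hold a.s., for $i\le r$.*

*(i) If $\mathcal A_nR\to0$, then $\varepsilon_n+\varepsilon_n'\to0$, and $X_n^i$ converges to $V_i$ or to $-V_i$ when $\lambda_i$ is simple.*

*(ii) If H1b holds and $\varepsilon_n\to0$, then $\langle(\mathcal A_nR)V_i,V_j\rangle\to0$ for $(i,j)\in\mathcal P$.*

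*(iii) Condition (1) implies H2d and $\mathcal A_nR\to0$. Under (1), $X_n^i$ converges to a unit vector of $\mathcal E_i$ whatever the multiplicity of $\lambda_i$. If also $\sum a_n\|Q_n-Q\|^2<\infty$, then*

$$\sum a_n|\langle BX_n^i,X_n^i\rangle_n-\lambda_i|<\infty,\qquad \sum a_n|\Lambda_n^i-\lambda_i|<\infty .$$

Part (iii) contains Theorem 1 of Monnez (2024).

**Example.** Neither H2b in Theorem 1 nor the condition $\mathcal A_nR\to0$ in Theorem 2 can be omitted. Take $r=p=2$, $Q_n=Q=I$, $a_n=1/n$, $B=\operatorname{diag}(1/4,0)$ and $B_n=B+(-1)^n\sqrt n\,S$, where all entries of $S$ equal $1/4$. Then $\|a_nB_n\|\le3/4$, so H2a holds, and

$$U_{n+1}-B=\frac{(-1)^n}{2\sqrt n}S+O(1/n),\qquad R_n\to S^2/2 .$$

The first two conditions in (1) hold. But $S^2$ is not diagonal, so $\varepsilon_n\not\to0$ by Theorem 2(ii).

## 3. Particular cases

### 3.1 Lemmas

The matrices used in PCA and gCCA have the following form.

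(H2e) $B_n=M_nS_n$, where $M_n\to Q^{-1}$ and the $S_n$ are symmetric, with eigenvalues bounded below uniformly in $n$.

As for linear processes (Kouritzin and Sadeghi 2015), positivity controls the averaged norms.

**Lemma 1.** *Under H2e and H3, if $\operatorname{tr}U_n$ or $\operatorname{tr}\mathcal A_nS$ is bounded, then $(S_n)$ and $(B_n)$ are bounded on average.*

Let $(\mathcal T_n)$ be a filtration such that $B_n$ is $\mathcal T_{n+1}$-measurable.

**Lemma 2.** *Assume H3 and $\sum a_n^\nu<\infty$ for some $\nu>1$. Let $\xi_n$ be real and $\mathcal T_{n+1}$-measurable, with $\mathbb E[\xi_n|\mathcal T_n]=0$ and $\sup_n\mathbb E[|\xi_n|^s|\mathcal T_n]<\infty$ a.s. for some $s>1$. Then $\mathcal A_n\xi\to0$ a.s. on the event $\{a_n\xi_n\to0\}$.*

### 3.2 Corollaries

Write A for the assumptions H1a, H2a, H3, H4 and H5. Adding independent Gaussian columns to $X_1$ does not change the first $r$ processes. Hence a sufficient condition for $r=p$ is sufficient for every $r$.

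1) Let $r=p$ and assume H2e. Since $X_n$ is a $Q_n$-orthonormal basis, $\sum_i\Lambda_n^i=\operatorname{tr}U_n$. By Lemma 1, each of the three statements in Corollary 1 therefore makes $(S_n)$ and $(B_n)$ bounded on average. Now

$$Q(U_n-B)=(\mathcal A_nS-QB)+\mathcal A_n\big((QM_\cdot-I)S_\cdot\big). \tag{2}$$

By Lemma 3 below, the last term tends to $0$ and inherits any admissible rate of $M_n-Q^{-1}$. The first term is symmetric, so it is controlled by its entries $V_j^T(\cdot)V_i$ with $j\ge i$, and these pairs lie in $\mathcal P\cup\mathcal P'$. Theorem 1 gives:

**Corollary 1.** *Under A and H2e, with $r=p$, a.s.*

$$\varepsilon_n+\varepsilon_n'\to0\iff U_n-B\to0\iff\mathcal A_nS-QB\to0 .$$

*If $(\rho_n)$ is admissible and $M_n-Q^{-1}$ and $Q_n-Q$ are $O(\rho_n)$, the equivalences also hold with "$=O(\rho_n)$" in place of "$\to0$".*

2) Apply Lemma 2 to $\|B_n\|$ and to the entries of $B_n$, each centered at its conditional expectation. Under the assumptions of Corollary 2, this gives H2b and $U_n\to B$ on $\{a_nB_n\to0\}$, so Theorem 1 applies with $r=p$. Conversely, $U_n\to B$ forces $a_nB_n=U_{n+1}-(1-a_n)U_n\to0$. Hence:

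**Corollary 2.** *Assume A, $\sum a_n^\nu<\infty$ for some $\nu>1$, $\mathbb E[B_n|\mathcal T_n]\to B$ a.s., and $\sup_n\mathbb E[\|B_n\|^s|\mathcal T_n]<\infty$ a.s. for some $s>1$. Then $\varepsilon_n+\varepsilon_n'\to0$ a.s. on $\{a_nB_n\to0\}$. Under H2e with $r=p$, the two events coincide a.s.*

For i.i.d. matrices with mean $B$ and $a_n=a/n^\alpha$, $0<\alpha<1$, the condition $\mathbb E\|B_1\|^{1/\alpha}<\infty$ is thus sufficient. In the setting of Corollary 1 it is also necessary, by the Borel–Cantelli lemma. The corresponding Corollary 2 of Monnez (2024) requires $\alpha>2/3$ and second moments.

## 4. Application to streaming PCA

### 4.1 Formulation

Let $Z$ have mean $\mu$ and covariance matrix $\Sigma$. Its PCA in a metric $M$ corresponds to $B=M\Sigma$ and $Q=M^{-1}$. The principal components are $\xi^i=V_i^T(Z-\mu)$.

At step $n$ we receive $m$ observations $Z_{n1},\dots,Z_{nm}$. Let $\bar Z_n$ and $\Sigma_n$ be the empirical mean and covariance matrix of all $nm$ observations received so far, and let $M_n$ estimate $M$. The mini-batch process of Monnez (2024) uses

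$$B_n=M_nS_n,\qquad S_n=\frac1m\sum_{j=1}^mZ_{nj}Z_{nj}^T-\bar Z_n\bar Z_n^T .$$

We update $X_n$ with steps $a/n$, $a>0$, and take for $U_{n+1}$ the arithmetic mean of $B_1,\dots,B_n$. Up to a factor $a$ in $U_n$, this is the process of Section 2 with steps $1/n$ and matrices $aB_n$. Below, $g$ is computed from $B$, with $\lambda^*=\lambda_{r+1}$ if $r<p$.

### 4.2 Comparison with the empirical covariance matrix

At first we impose no distribution on the data: $\mu$ and $\Sigma$ are simply a given vector and a given symmetric matrix. Assume:

(H6a) $\bar Z_n\to\mu$. (H6b) $M_n\to M$.

Then H2e holds. Moreover,

$$\frac1n\sum_{l\le n}S_l-\Sigma_n=\bar Z_n\bar Z_n^T-\frac1n\sum_{l\le n}\bar Z_l\bar Z_l^T$$

tends to $0$ and inherits any admissible rate of $\bar Z_n\bar Z_n^T-\mu\mu^T$. If $\Sigma_n\to\Sigma$, Lemma 1 and (2) give H2b and $U_n\to B$, and hence H2c under H1b. Finally, let $b>0$ and let $\rho_n$ be nonincreasing with $n^b\rho_n$ nondecreasing. Then $\rho_{n+1}/\rho_n\to1$, and $\rho_ne^{bt_n}$ is nondecreasing for the steps $1/n$. Corollary 1 and Theorem 1(ii) yield:

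**Corollary 3.** *Under A and H6a,b, the following hold a.s.*

*(i) If $\Sigma_n\to\Sigma$, then $\varepsilon_n+\varepsilon_n'\to0$. For $r=p$ the converse holds.*

*(ii) Assume H1b and $\Sigma_n\to\Sigma$. From some rank on, let $\rho_n$ decrease to $0$ with $n^b\rho_n$ nondecreasing for some $b<\min(1,ag)$. Suppose $\bar Z_n\bar Z_n^T-\mu\mu^T$, $M_n-M$ and $Q_n-Q$ are $O(\rho_n)$. Then*

$$\varepsilon_n=O(\rho_n)\iff V_i^T\Sigma_nV_j=O(\rho_n)\ \text{ for all }(i,j)\in\mathcal P .$$

*This remains true with $o$ in place of $O$ throughout.*

Now let the observations be i.i.d. with $\mathbb E\|Z\|^2<\infty$, and put $\ell_n=\sqrt{(\log\log n)/n}$ for large $n$. We use two classical facts about the empirical mean of $n$ i.i.d. centered variables (see Gut 2013).

- For $1<s<2$, it is a.s. $o(n^{1/s-1})$ if and only if the absolute moment of order $s$ is finite (Marcinkiewicz–Zygmund).
- It is a.s. $O(\ell_n)$ if and only if the variance is finite, and the order $\ell_n$ is then exact unless the variance is zero (Hartman–Wintner, Strassen).

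Thus $\bar Z_n-\mu=O(\ell_n)$. For $(i,j)\in\mathcal P$, the number $V_i^T\Sigma_nV_j$ differs by $O(\ell_n^2)$ from the empirical mean of the centered variable $\xi^i\xi^j$. Therefore:

**Corollary 4.** *Let the observations be i.i.d. with $\mathbb E\|Z\|^2<\infty$, and let $M_n=M$, $Q_n=Q$. Assume A, H1b and $ag>1/2$.*

*(i) For $1<s<2$, $\varepsilon_n=o(n^{1/s-1})$ a.s. if and only if $\mathbb E|\xi^i\xi^j|^s<\infty$ for all $(i,j)\in\mathcal P$.*

*(ii) $\varepsilon_n=O(\ell_n)$ a.s. if and only if $\mathbb E|\xi^i\xi^j|^2<\infty$ for all $(i,j)\in\mathcal P$. If in addition $\mu=0$ and one of these products is not a.s. zero, then $0<\limsup\varepsilon_n/\ell_n<\infty$ a.s.*

For instance, when the principal components are independent, the eigenvectors converge at the rate $\ell_n$ with no moment of $Z$ beyond the second.

## 5. Application to streaming generalized canonical correlation analysis

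Split the coordinates of $Z$ into groups, and let $\Sigma$ be positive definite. The gCCA of $Z$ is its PCA in the metric $M=Q^{-1}$, where $Q$ is the block diagonal part of $\Sigma$ (Monnez 2024, Section 5). As in that article, let $Q_{n+1}$ be the block diagonal part of $\Sigma_n$, which we replace by $I$ while it is singular, and let

$$M_n=M_{n-1}-a_n(Q_{n+1}M_{n-1}-I).$$

Then

$$M_n-M=(I-a_nQ_{n+1})(M_{n-1}-M)-a_n(Q_{n+1}-Q)M.$$

If $Q_n\to Q$, the Euclidean operator norm $z_n$ of $M_n-M$ satisfies $z_n\le(1-ca_n)z_{n-1}+o(a_n)$ for some $c>0$, so $z_n\to0$. Thus H4 implies H6b.

Assumption H4 follows from $\Sigma_n\to\Sigma$. For $r=p$ it also follows from $X_n^i\to\pm V_i$ for all $i$, since $Q_n=(X_nX_n^T)^{-1}$. By Corollary 3(i), the process of Section 4 needs no assumption on the estimated metrics:

**Corollary 5.** *Under H2a, H5 and H6a, a.s., $\Sigma_n\to\Sigma$ implies $\varepsilon_n+\varepsilon_n'\to0$. If $r=p$ and the eigenvalues are simple, then a.s. $X_n^i\to\pm V_i$ and $\Lambda_n^i\to\lambda_i$ for all $i$ if and only if $\Sigma_n\to\Sigma$.*

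## 6. Proofs

Assumption H3 is in force throughout. In Sections 6.1–6.3 we fix a sample path and work in the basis $(V_i)$, renamed $(e_i)$. Thus $Q=I$ and $B=\operatorname{diag}(\lambda_i)$. We identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$. Sequences defined only from some rank on are extended by $0$.

### 6.1 Weighted averages and products of matrices

For integers $j\ge0$ and for $\gamma>0$, put

$$J_j=\{n:j\le t_n<j+1\},\qquad \mathcal K_n^\gamma x=\sum_{m<n}a_me^{-\gamma(t_n-t_m)}\|x_m\| .$$

The sums $\sum_{J_j}a_n$ are bounded.

**Lemma 3.**

*(a) If $y_{n+1}=(1-a_n)y_n+a_nx_n$ from some rank on, then $y_n=O(e^{-t_n}+\mathcal K_n^1x)$. Also $y_n\to0$ if $\sigma_j\to0$, where $\sigma_j$ is the maximum of $\|\sum_Ja_nx_n\|$ over the intervals $J\subset J_j$.*

*(b) $x$ is bounded on average if and only if $s_j=\sum_{J_j}a_n\|x_n\|$ is bounded, and if and only if $\mathcal K_n^\gamma x$ is bounded for each $\gamma>0$. It is null on average if and only if these quantities tend to $0$.*

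*(c) Let $x$ be bounded on average, let $h_n=O(\rho_n)$, and let $\rho_ne^{\beta t_n}$ be positive and eventually nondecreasing, with $\beta<\gamma$. Then $e^{-\gamma t_n}+\mathcal K_n^\gamma(hx)=O(\rho_n)$. The same holds with $o$.*

*(d) If $\sum a_n\|x_n\|<\infty$, then $x$ is null on average and $\sum a_n(e^{-\gamma t_n}+\mathcal K_n^\gamma x)<\infty$.*

*Proof.* (a) Take $N$ large, so that the recursion holds and $a_n<1$ for $n\ge N$. Then

$$y_n=O(e^{-t_n})+\sum_{m=N}^{n-1}\pi_{mn}a_mx_m,\qquad \pi_{mn}=\prod_{m<l<n}(1-a_l)\le e^{1-(t_n-t_m)} .$$

This gives the first claim. Since $\pi_{mn}$ increases with $m$, Abel summation bounds the contribution of $J_j$ by a constant times $e^{j-t_n}\sigma_j$. This gives the second.

(b) For $y_n=\mathcal A_n(\|x_\cdot\|)$ we have $a_n\|x_n\|=y_{n+1}-y_n+a_ny_n$. Summing over $J_j$ passes from $y_n$ to $s_j$. The bound $\mathcal K_n^\gamma x\le\sum_{j\le t_n}e^{-\gamma(t_n-j-1)}s_j$ passes from $s_j$ to $\mathcal K_n^\gamma x$. Part (a) leads back to $y_n$.

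(c) For some $K$ and all $m\le n$, $\rho_m\le K\rho_ne^{\beta(t_n-t_m)}$. Hence $e^{-\gamma t_n}=o(\rho_n)$ and $\mathcal K_n^\gamma(hx)\le K\rho_n\mathcal K_n^{\gamma-\beta}(hx/\rho)$. Apply (b).

(d) Clearly $s_j\to0$. Comparison with an integral bounds $\sum_{n>m}a_ne^{-\gamma(t_n-t_m)}$ uniformly in $m$. Exchange the two sums. ∎

By (b), the product of a sequence bounded on average and a sequence tending to $0$ is null on average.

We use the change of variables in Step 2 of the proof of Monnez (2024), but with a reference matrix $C_n'$ that may vary with $n$. Suppose $W_{n+1}=(1-a_n)W_n+a_n(C_n-C_n')$ and $W_n\to0$. Expanding both sides shows that, for large $n$,

$$\begin{gathered}(I-W_{n+1})(I+a_nC_n)=\big(I+a_n(C_n'+E_n)\big)(I-W_n),\\ E_n=(W_n+C_n'W_n-W_{n+1}C_n)(I-W_n)^{-1}.\end{gathered} \tag{3}$$

Let $\chi^-(C)$ be the supremum of the $c$ for which there are $K,N$ such that $\Phi_C(n,m)$ is invertible and $\|\Phi_C(n,m)^{-1}\|\le Ke^{-c(t_n-t_m)}$ for $n\ge m\ge N$. The next two lemmas adapt classical perturbation arguments for linear differential and difference equations (Coppel 1978; Benzaid and Lutz 1987).

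**Lemma 4.** *Let $c>\chi^+(C)$. There are $\eta>0$, $K$ and $N$ such that*

$$\|\Phi_{C+\Delta}(n,m)\|\le Ke^{c(t_n-t_m)}$$

*whenever $n\ge m\ge N$ and $\sum_{l\in J_j\cap[m,n)}a_l\|\Delta_l\|\le\eta$ for all $j$. For $c<\chi^-(C)$, the same holds with the conclusion $\|\Phi_{C+\Delta}(n,m)^{-1}\|\le Ke^{-c(t_n-t_m)}$. Consequently:*

*(a) Adding a sequence null on average changes neither exponent.*

*(b) If $C$ is block upper triangular and bounded on average, then $\chi^+(C)$ is at most the largest $\chi^+$ of its diagonal blocks, and $\chi^-(C)$ is at least their smallest $\chi^-$.*

*(c) If $C$ is bounded on average and $\mathcal A_nC$ tends to a diagonal matrix $D$, then $\chi^+(C)=\max_iD_{ii}$ and $\chi^-(C)=\min_iD_{ii}$.*

*Proof.* Choose $c'<c$ with $\|\Phi_C(n,m)\|\le K_0e^{c'(t_n-t_m)}$ for $n\ge m\ge N$, and put $K_1=K_0e^{|c'|\sup a_l}$. Expanding the product according to the positions of the factors $a_l\Delta_l$ gives

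$$\|\Phi_{C+\Delta}(n,m)\|\le K_0e^{c'(t_n-t_m)}\prod_{l=m}^{n-1}(1+K_1a_l\|\Delta_l\|)\le K_0e^{c'(t_n-t_m)+K_1\eta(t_n-t_m+2)} .$$

Take $K_1\eta\le c-c'$.

For $\chi^-$, the inverses of the $I+a_lC_l$, $l\ge N$, are bounded by some $K_2$. If $K_2\eta\le1/2$, the perturbed factors are invertible, and their inverses differ from the unperturbed ones by at most $2K_2^2a_l\|\Delta_l\|$. The same expansion then applies.

Part (a) follows from Lemma 3b by increasing $N$, and by symmetry. For (b), conjugate by $\operatorname{diag}(I,\tau I,\tau^2I,\dots)$ with $\tau$ small. This preserves the exponents and the diagonal blocks, and multiplies each block above the diagonal by a positive power of $\tau$. For (c), apply (3) with $W_n=\mathcal A_nC-D$ and $C_n'=D$. Then $E$ is null on average, so $\chi^\pm(C)=\chi^\pm(D+E)=\chi^\pm(D)$. Finally, $\log(1+a_nD_{ii})=a_n(D_{ii}+o(1))$. ∎

For a matrix $Y$ with independent columns, let $F^k(Y)$ be the span of its first $k$ columns. Let $\theta^k(Y)$ be the largest distance from a unit vector of $F^k(Y)$ to $\mathbb R^k$. Multiplying $Y$ by $I-W$, with $\|W\|\le1/2$, changes $\theta^k(Y)$ by $O(\|W\|)$.

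**Lemma 5.** *Let $C$ be bounded on average, with $I+a_nC_n$ invertible for $n\ge n_0$. Write $C_n$ in four blocks, with $C_n^{11}$ of order $k<p$. Suppose $C^{21}$ is null on average and $0<\gamma<\chi^-(C^{11})-\chi^+(C^{22})$. Then, for Lebesgue almost every $p\times k$ matrix $Y$,*

$$\theta^k(\Phi_C(n,n_0)Y)=O(e^{-\gamma t_n}+\mathcal K_n^\gamma C^{21}).$$

*Proof.* Put $A_n=I+a_nC_n$. Choose $c_1<\chi^-(C^{11})$ and $c_2>\chi^+(C^{22})$ with $c_1-c_2=\gamma$. For $(p-k)\times k$ matrices $T_l$, put

$$G_l=A_l^{11}+A_l^{12}T_l,\qquad H_l=A_l^{22}-T_{l+1}A_l^{12}.$$

Since $C^{12}$ is bounded on average, Lemma 4 provides $\tau>0$, $K$ and $N$ such that, for $n\ge m\ge N$,

$$\|(G_{n-1}\cdots G_m)^{-1}\|\le Ke^{-c_1(t_n-t_m)},\qquad \|H_{n-1}\cdots H_m\|\le Ke^{c_2(t_n-t_m)}. \tag{4}$$

Each bound holds whenever the $T_l$ occurring in it have norm at most $\tau$. In particular, the second holds for products of the $A_l^{22}$.

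We first construct one trajectory of subspaces tending to $\mathbb R^k$. Set $T_N=0$ and $T_{n+1}=(A_n^{21}+A_n^{22}T_n)G_n^{-1}$. If $\|T_l\|\le\tau$ for $N\le l<n$, then

$$T_n=\sum_{m=N}^{n-1}A_{n-1}^{22}\cdots A_{m+1}^{22}\,a_mC_m^{21}\,(G_{n-1}\cdots G_m)^{-1},$$

so $\|T_n\|\le K'\mathcal K_n^\gamma C^{21}$, where $K'$ does not change when $N$ is increased. As $\mathcal K_n^\gamma C^{21}\to0$, we may take $N$ so large that this bound is at most $\tau$ for all $n\ge N$. By induction, all the $T_n$ are defined and satisfy it.

We now show that this trajectory attracts almost every other one. Let $u_n$ and $v_n$ be the upper and lower blocks of $\Phi_C(n,n_0)Y$, and let $z_n=v_n-T_nu_n$. Then

$$u_{n+1}=G_nu_n+a_nC_n^{12}z_n,\qquad z_{n+1}=H_nz_n .$$

With $\mathbf G_n=G_{n-1}\cdots G_N$ and $\mathbf H_n=H_{n-1}\cdots H_N$, it follows that

$$\mathbf G_n^{-1}u_n=u_N+\Big(\sum_{m=N}^{n-1}\mathbf G_{m+1}^{-1}a_mC_m^{12}\mathbf H_m\Big)v_N .$$

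By (4), the terms of the series are $O(a_m\|C_m^{12}\|e^{-\gamma t_m})$. By Lemma 3b it converges, to a matrix $\Xi$ independent of $Y$. Hence $\mathbf G_n^{-1}u_n\to LY$, where $L=(I\ \ \Xi)\,\Phi_C(N,n_0)$ has rank $k$.

The polynomial $\det LY$ is therefore nonzero for almost every $Y$. For such $Y$, the matrix $u_n$ is eventually invertible, and

$$v_nu_n^{-1}=T_n+\mathbf H_nv_N(\mathbf G_n^{-1}u_n)^{-1}\mathbf G_n^{-1}=T_n+O(e^{-\gamma t_n}).$$

Since $\theta^k(\Phi_C(n,n_0)Y)\le\|v_nu_n^{-1}\|$, the lemma follows. ∎

### 6.2 Proof of Theorem 1

Let $0=k_0<k_1<\dots<k_q=r$ delimit the groups of equal eigenvalues among $\lambda_1,\dots,\lambda_r$. If $r<p$, the indices above $r$ form a group $q+1$. For a matrix partitioned in this way, let $C^{(u)}$ be its $u$th diagonal block and $\mathcal LC$ its part strictly below the diagonal blocks. Then $\delta_n$ and $\|\mathcal LU_n\|$ agree up to constant factors. Put $\theta(Y)=\max_{1\le u\le q}\theta^{k_u}(Y)$.

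**Lemma 6.** *Let $C$ be bounded on average, with $I+a_nC_n$ invertible for $n\ge n_0$. For a $p\times r$ matrix $Y$ of rank $r$, put $\theta_n=\theta(\Phi_C(n,n_0)Y)$ and $w_n=\|\mathcal L\mathcal A_nC\|$. For a real sequence $z$, write $\hat z_n=(z_n+z_{n+1})(1+\|C_n\|)$.*

*(a) If $\theta_n\to0$, then $w_n=O(\theta_n+e^{-t_n}+\mathcal K_n^1\hat\theta)$.*

*(b) Suppose $w_n\to0$, $(\mathcal A_nC-B)^{(u)}\to0$ for $u\le q$, and, if $r<p$, $\chi^+(C^{(q+1)})\le\lambda^*<\lambda_r$. Then, for almost every $Y$ and all $\gamma\in(0,g)$,*

$$\theta_n=O(w_n+e^{-\gamma t_n}+\mathcal K_n^\gamma\hat w).$$

*In both cases the bound tends to $0$.*

*Outline of the proof.* Steps 1 and 2 prove the bounds of Lemma 6, whose last assertion follows from Lemma 3b. Step 3 compares $\theta(X_n)$ with the errors of the estimators. Step 4 proves the equivalences, and Step 5 settles the signs.

**Step 1. Proof of Lemma 6a.** Put $F_n^k=F^k(\Phi_C(n,n_0)Y)$, and let $n$ be so large that $\theta_n\le1/2$. For $k_{u-1}<i\le k_u$, let $(I+T_n)e_i$ be the unique vector of $F_n^{k_u}$ whose first $k_u$ coordinates are those of $e_i$. For $i>r$, let $T_ne_i=0$. Since the subspaces are nested,

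$$T_n=\mathcal LT_n,\qquad T_n=O(\theta_n),\qquad (I+T_n)\mathbb R^{k_u}=F_n^{k_u}.$$

Define $P_n$ by $(I+a_nC_n)(I+T_n)=(I+T_{n+1})(I+a_nP_n)$. Then $P_n$ leaves each $\mathbb R^{k_u}$ invariant, so $\mathcal LP_n=0$. Expanding,

$$T_{n+1}-T_n=a_n(C_n+C_nT_n-P_n-T_{n+1}P_n). \tag{5}$$

The part of (5) on and above the diagonal blocks reads

$$P_n=(\mathrm{Id}-\mathcal L)(C_n+C_nT_n-T_{n+1}P_n).$$

As $T_n\to0$, this gives $P_n=O(\|C_n\|)$. The remaining part of (5) shows that $D_n=\mathcal L\mathcal A_nC-T_n$ satisfies

$$D_{n+1}=(1-a_n)D_n+a_n\big[\mathcal L(T_{n+1}P_n-C_nT_n)-T_n\big].$$

The bracket is $O(\hat\theta_n)$, and Lemma 3a gives the result.

**Step 2. Proof of Lemma 6b.** Apply (3) with $W_n=\mathcal L\mathcal A_nC$ and $C_n'=C_n-\mathcal LC_n$. Then $C'$ is block upper triangular and bounded on average, and $E_n=O(\hat w_n)$ is null on average. By Lemma 4c, $\chi^\pm(C^{(u)})=\lambda_{k_u}$ for $u\le q$.

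Split $C'+E$ into four blocks at a rank $k=k_u<p$. Its lower left block is $E^{21}$. By Lemma 4a,b, its upper left block has $\chi^-\ge\lambda_k$ and its lower right block has $\chi^+\le\lambda_k-g$.

Lemma 5 thus applies from a rank $n_1\ge n_0$ at which (3) is valid. The initial matrix $(I-W_{n_1})\Phi_C(n_1,n_0)Y$ is an invertible linear image of $Y$. Hence, for almost every $Y$,

$$\theta^k\big((I-W_n)\Phi_C(n,n_0)Y\big)=O(e^{-\gamma t_n}+\mathcal K_n^\gamma\hat w).$$

Removing the factor $I-W_n$ costs $O(w_n)$. It suffices to consider rational $\gamma$, and $\theta^p=0$. This proves Lemma 6.

**Step 3.** Put $\kappa_n=\|Q_n-I\|$. The columns of $X_n$ are $Q_n$-orthonormal and $\kappa_n\to0$. They are therefore bounded, and unit vectors in their span have bounded coefficients. Hence $\theta(X_n)=O(\varepsilon_n)$.

Conversely, let $k_{u-1}<i\le k_u$. Since $X_n^i\in F^{k_u}(X_n)$, its coordinates beyond $k_u$ are $O(\theta(X_n))$. Since $Q_nX_n^i$ is orthogonal to $F^{k_{u-1}}(X_n)$, the first $k_{u-1}$ coordinates of $X_n^i$ are $O(\theta(X_n)+\kappa_n)$. Thus

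$$\theta(X_n)=O(\varepsilon_n),\qquad \varepsilon_n=O(\theta(X_n)+\kappa_n). \tag{6}$$

Suppose $\varepsilon_n\to0$. The $u$th diagonal block of $X_n$ has Gram matrix $I+O(\varepsilon_n+\kappa_n)$. By the polar decomposition, it is within $O(\varepsilon_n+\kappa_n)$ of an orthogonal matrix $\Omega_n$. By H2b, $U_n$ is bounded. So the numbers $\langle(U_n-\lambda_iI)X_n^i,X_n^j\rangle_n$, for $i,j$ in group $u$, are the entries of

$$\Omega_n^T(U_n-B)^{(u)}\Omega_n+O(\varepsilon_n+\kappa_n).$$

Hence

$$\varepsilon_n'=O(\delta_n'+\varepsilon_n+\kappa_n),\qquad \delta_n'=O(\varepsilon_n'+\varepsilon_n+\kappa_n). \tag{7}$$

**Step 4.** Orthonormalization preserves the spans of the leading columns, so $\theta(X_n)=\theta(\Phi_{B_\cdot}(n,1)X_1)$. We apply Lemma 6 with $C_n=B_n$ and $Y=X_1$. The hypotheses and conclusion of Lemma 6b are Borel conditions on $(X_1,(B_n))$ and do not involve the metrics $Q_n$. By H5 and Fubini's theorem, $X_1$ a.s. avoids the exceptional set.

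If $\delta_n+\delta_n'\to0$, Lemma 6b and (6) give $\varepsilon_n\to0$, and (7) gives $\varepsilon_n'\to0$. If $\varepsilon_n+\varepsilon_n'\to0$, then (6) and Lemma 6a give $\delta_n\to0$, and (7) gives $\delta_n'\to0$.

For (ii), both bounds of Lemma 6 are now available. Choose $\gamma\in(\beta,g)$. Since $\rho_n$ is eventually nonincreasing, $z_n=O(\rho_n)$ implies $z_n+z_{n+1}=O(\rho_n)$. Lemma 3c, with the exponents $1$ and $\gamma$, therefore shows that $\theta(X_n)=O(\rho_n)$ if and only if $\delta_n=O(\rho_n)$. The two equivalences follow from (6) and (7). The argument for $o$ is identical.

**Step 5.** Suppose $X_n^i=s_nv+o(1)$, with $s_n=\pm1$ and $\|v\|=1$. Suppose also that $U_n$ is bounded and $v^TU_nv$ converges. Then $a_nB_n=U_{n+1}-(1-a_n)U_n$ is bounded and $a_nv^TB_nv\to0$. By the Gram–Schmidt construction,

$$0<\langle(I+a_nB_n)X_n^i,X_{n+1}^i\rangle_{n+1}=s_ns_{n+1}+o(1).$$

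So $s_n$ is eventually constant. For a simple eigenvalue $\lambda_i$ this applies with $v=e_i$, which completes the proof. ∎

### 6.3 Proof of Theorem 2

Apply (3) to $(B_n)$, with reference matrix $B$ and $W_n=U_n-B$. Then

$$E_n+R_n=(W_n+BW_n-R_nW_n)(I-W_n)^{-1},$$

which is null on average by H2d. Hence $C_n=B+E_n$ is bounded on average, and

$$\mathcal A_nC=B-\mathcal A_nR+o(1). \tag{8}$$

Put $Y_n=(I-W_n)X_n$. From some rank $n_0$ on, depending only on $(B_n)$, the matrix $I+a_nC_n$ is invertible and maps $F^k(Y_n)$ onto $F^k(Y_{n+1})$ for every $k$. At rank $n_0$ these are the subspaces of $(I-W_{n_0})\Phi_{B_\cdot}(n_0,1)X_1$. Exceptional sets are therefore avoided a.s., as in Step 4. Also $\theta(Y_n)=\theta(X_n)+O(\|W_n\|)$. For (i) and (iii) we add independent Gaussian columns to $X_1$ and assume $r=p$.

(i) By (8), $\mathcal A_nC\to B$. Lemma 6b and (6) give $\varepsilon_n\to0$, and $U_n\to B$ then gives $\varepsilon_n'\to0$. Step 5 settles the signs.

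(ii) By (6), $\theta(Y_n)\to0$. Lemma 6a and (8) give $\mathcal L\mathcal A_nR\to0$.

(iii) The first assertion follows from Lemma 3. Under (1), $\sum a_n\|E_n\|<\infty$. By Lemma 4a, Lemma 5 applies to $C$ at each rank $k_u<p$. Lemma 3d then gives

$$\sum a_n\theta(Y_n)<\infty. \tag{9}$$

Fix any $k\le p$, and let $\Pi_n$ be the orthogonal projector onto $F^k(Y_n)$. Let $y_n^1,\dots,y_n^p$ be the Euclidean Gram–Schmidt orthonormalization of $Y_n$. The argument for (6), with $\kappa_n=0$, gives $(B-\lambda_iI)y_n^i=O(\theta(Y_n))$. Hence $(I-\Pi_n)B\Pi_n=O(\theta(Y_n))$.

The projectors have equal ranks, and $\|a_nC_n\|\le1/2$ for large $n$. Thus

$$\|\Pi_{n+1}-\Pi_n\|=\|(I-\Pi_n)\Pi_{n+1}\|\le2a_n\|(I-\Pi_n)C_n\Pi_n\|=O\big(a_n\theta(Y_n)+a_n\|E_n\|\big).$$

By (9), $\Pi_n$ converges. Since $W_n\to0$, so does $F^k(X_n)$, for every $k$. The line spanned by $X_n^i$ is the $Q_n$-orthogonal complement of $F^{i-1}(X_n)$ in $F^i(X_n)$, so it converges too. By Step 5, $X_n^i$ converges, and by (i) its limit lies in $\mathcal E_i$.

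Finally, $B-\lambda_iI$ is symmetric and vanishes on $\mathcal E_i$. Using (6),

$$\langle BX_n^i,X_n^i\rangle_n-\lambda_i=O(\varepsilon_n^2+\varepsilon_n\kappa_n)=O\big(\theta(Y_n)+\|W_n\|+\kappa_n^2\big).$$

Moreover $\Lambda_n^i-\langle BX_n^i,X_n^i\rangle_n=O(\|W_n\|)$. Both series converge, by (1), (9) and the assumption on $Q_n$. ∎

### 6.4 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Choose $c$ such that every $S_n^+=S_n+cI$ is positive semidefinite. On such matrices, both $\operatorname{tr}S^+$ and $\operatorname{tr}(Q^{-1}S^+)$ are at least a positive constant times $\|S^+\|$. Since $M_n\to Q^{-1}$, so is $\operatorname{tr}(M_nS^+)$, uniformly for large $n$. Hence there are $K,K'$ such that, for large $n$,

$$\|S_n\|\le K'+K\operatorname{tr}B_n,\qquad \|S_n\|\le K'+K\operatorname{tr}S_n .$$

Averaging preserves these inequalities up to $O(e^{-t_n})$. Thus $(S_n)$ is bounded on average, and so is $B_n=O(\|S_n\|)$. ∎

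**Proof of Lemma 2.** We may assume $s\le2$. Multiplying $\xi_n$ by the indicator of $\{\mathbb E[|\xi_n|^s|\mathcal T_n]\le K\}$, for each integer $K$, we may also assume that the conditional moments are bounded by a constant $K$. Fix $y>0$ and put $\zeta_n=a_n\xi_n\mathbf 1\{|a_n\xi_n|\le y\}$. Then

$$|\mathbb E[\zeta_n|\mathcal T_n]|\le Ky^{1-s}a_n^s,\qquad \mathbb E[\zeta_n^2|\mathcal T_n]\le Ky^{2-s}a_n^s .$$

With $b_j=\max_{J_j}a_n$, the sums of both quantities over $J_j$ are $O(b_j^{s-1})$.

We use the inequality of Freedman (1975) in the following form. Consider a martingale started at $0$, with increments bounded by $c$ and total conditional variance at most $v$. Its absolute value reaches $cx$ with probability at most $2(ev/(c^2x))^x$.

Apply this on $J_j$ to the increments $\zeta_n-\mathbb E[\zeta_n|\mathcal T_n]$, with $c=2y$ and $x=\nu/(s-1)$. The probabilities are $O(b_j^\nu)$, which is summable. On $\{a_n\xi_n\to0\}$ we eventually have $\zeta_n=a_n\xi_n$. By the Borel–Cantelli lemma, the numbers $\sigma_j$ of Lemma 3a, formed from $\xi$, satisfy $\limsup\sigma_j\le4y\nu/(s-1)$ a.s. on this event. Let $y$ tend to $0$ along a sequence and apply Lemma 3a. ∎
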